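\documentclass[onecolumn,draftclsnofoot,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\F}{\mathbb{F}}
\renewcommand{\L}{\mathcal{L}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\renewcommand{\S}{\mathbf{S}}
\newcommand{\uk}{\underline{\kappa}}
\newcommand{\uK}{\underline{K}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{The Worst-Case Information Ratio of $q$-Polymatroid Ports with a Prescribed Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A generalized $q$-polymatroid port of minimum gap $g$ has information ratio at least $1/g$. We determine how far this bound can be from the truth. Let $K_q(n,g)$ be the largest value of the optimal port information ratio among non-degenerate $q$-access structures of dimension $n$ and minimum gap at least $g$. We show that $K_q(n,g)$ has a transition at $g=n/2$. Uniformly in $q$, and outside a window of width $O(\sqrt{n\log n})$, it has order $(n-2g)/g$ below the transition and order $1/(2g-n)$ above it. Inside the window it equals $n^{-1/2}$ up to a factor $O(\sqrt{\log n})$. For $q>n$ we obtain the exact value $K_q(n,1)=(n+1)/2$. The lower bounds apply to all encoders, linear or not. In particular, for fixed $\varepsilon>0$ and large $n$, nested MRD codes are asymptotically optimal in the worst case when $g\geq(1/2+\varepsilon)n$, whereas some structures of gap at least $(1/2-\varepsilon)n$ can carry a secret of only $O(1/\varepsilon)$ packets.
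\end{abstract}

\section{Introduction}

In linear network coding, a source emits $n$ packets, the rows of a matrix $C\in\F_q^{n\times m}$, and every receiver or wiretapper obtains some linear combinations of them. An observer is therefore described by a subspace of $\F_q^n$. A $q$-access structure specifies the subspaces that must recover a secret message and those that must learn nothing about it. Byrne, Dinesen, Freij-Hollanti and Hollanti \cite{BDFH,DBFH} introduced these structures and showed that the leakage of nested rank-metric codes is governed by ports of $q$-polymatroids. They proposed such ports as a setting in which to study the limits of secure network coding.

The bound on efficiency obtained in \cite[Section IV]{BDFH} is
\begin{equation}\label{eq:source}
\sigma(\S)\geq 1/g(\S).
\end{equation}
Here the information ratio $\sigma$ compares the size of a packet with the size of the message, and the minimum gap $g$ is the least number of dimensions that a privacy space must gain in order to reconstruct. Thus \eqref{eq:source} says that the message is at most $g$ packets long. It results from comparing one receiver with one wiretapper at a time. When reconstruction and privacy depend only on dimension, it is attained by maximum rank distance (MRD) codes \cite{SK}.

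We ask how much more the $q$-polymatroid axioms can force when all receivers and wiretappers are considered together. The answer measures the largest possible loss in \eqref{eq:source}, and it is also the strongest lower bound that these axioms can give for a structure of given dimension and gap.

\subsection{Contributions and Related Work}

Let $\kappa(\S)$ be the infimum of the information ratios of the generalized $q$-polymatroid ports equal to $\S$. Let $K_q(n,g)$ be the maximum of $\kappa(\S)$ over non-degenerate structures of dimension $n$ and minimum gap at least $g$, and put $\tau=\sqrt{n(1+\log_q n)}$. We prove the following.
\begin{itemize}
\item With absolute implied constants,
\[
K_q(n,g)=\begin{cases}
\Theta\big((n-2g)/g\big) & \text{if } n-2g\geq 16\tau,\\
\Theta\big(1/(2g-n)\big) & \text{if } 2g-n\geq 16\tau.
\end{cases}
\]
In the remaining window, $K_q(n,g)$ is within a factor $O(\sqrt{1+\log_q n})$ of $n^{-1/2}$. So for fixed $\varepsilon>0$ and large $n$, the worst-case ratio exceeds $1/g$ by a factor of order $n$ for every $g\leq(1/2-\varepsilon)n$, and by a bounded factor for every $g\geq(1/2+\varepsilon)n$.
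\item We find the leading constant in several ranges. For $q>n$ we have $K_q(n,1)=(n+1)/2$. If $(2g-n)/\tau\to\infty$, then $K_q(n,g)\sim 1/(2g-n)$. If $g$, $gq/n$ and $(n-2g)/\tau$ all tend to infinity, then $K_q(n,g)\sim(n-2g)/(2g)$.
\item The lower bounds hold for arbitrary encoders. For $g>n/2$, they show that the $2g-n$ packets carried by nested MRD codes are optimal in the worst case, up to an additive term $18\tau$.
\end{itemize}
Our upper bounds for $g\leq n/2$ concern abstract $q$-polymatroids. We do not claim that codes attain them.

The closest earlier work is that of Csirmaz \cite{Csirmaz} on perfect secret sharing among $n$ participants. He proved that the polymatroid axioms can force a ratio of order $n/\log n$ and cannot force a ratio above $n$. Transferring his structure to coordinate subspaces, with $g$ coordinates for each participant, gives a lower bound of order $n/(g^2\log n)$. Compared with this, we gain a logarithm at $g=1$ and a factor of order $n$ over both this bound and \eqref{eq:source} at, say, $g=n/3$. We borrow two of his ideas: a concave function of the dimension for upper bounds, and a chain of unqualified sets for lower bounds. The latter was developed into the independent sequence method in \cite{BDDV}.

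The classical parameter $\kappa$ is due to Mart\'i-Farr\'e and Padr\'o \cite{MFP}. For the classical form of \eqref{eq:source} and the description of non-perfect schemes by their leakage functions, see \cite{FP,FHKP}. Our operational model is a linear deterministic case of the compound wiretap channel \cite{LKPS}. In a different model, where the network code may be designed, Cui, Ho and Kliewer \cite{CHK} showed that the bound obtained from one wiretap set at a time need not be achievable. Recent work following \cite{BDFH} treats almost affine codes \cite{BD} and entropic $q$-polymatroids \cite{Dinesen}. To our knowledge, the dependence of the worst-case ratio on the gap has not been determined before.

\subsection{Organization}

Section \ref{sec:prelim} recalls ports and introduces the cost of a leakage function. Section \ref{sec:upper} constructs ports of small information ratio, and Section \ref{sec:lower} constructs structures that require a large one. Section \ref{sec:main} combines the bounds and applies them to coset coding. Section \ref{sec:conclusions} lists what remains open.

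\section{Preliminaries}\label{sec:prelim}

All vector spaces are finite-dimensional over $\F_q$, and $P$ has dimension $n$. We write $\L(E)$ for the lattice of subspaces of $E$ and call one-dimensional subspaces \emph{points}. Entropies are in base $q$.

A function $F\colon\L(E)\to\mathbb{R}$ is \emph{submodular} if $F(X)+F(Y)\geq F(X+Y)+F(X\cap Y)$ for all $X,Y$. We put $F(X\mid Y)=F(X+Y)-F(Y)$. If $F$ is increasing and submodular, then $F(X\mid Y)$ is decreasing in $Y$. The words increasing and decreasing are meant in the weak sense.

\subsection{$q$-Access Structures and Ports}

We use the terminology of \cite{BDFH}. A \emph{$q$-access structure} $\S=(\Gamma,\A)$ on $\L(P)$ consists of an up-set $\Gamma$ and a down-set $\A$ that are disjoint. It is \emph{perfect} if $\Gamma\cup\A=\L(P)$. All structures in this paper are \emph{non-degenerate}, meaning that $P\in\Gamma$ and $0\in\A$. The \emph{minimum gap} $g(\S)$ is the least value of $\dim(V/W)$ with $V\in\Gamma$, $W\in\A$ and $W<V$.

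For arbitrary subspaces put
\[
\partial(V,W)=\dim(V+W)-\dim W=\dim V-\dim(V\cap W).
\]
This is increasing in $V$ and decreasing in $W$. Since $V\in\Gamma$ implies $V+W\in\Gamma$, the gap is the minimum of $\partial$ on $\Gamma\times\A$. In particular, if $g(\S)\geq g$, then
\begin{equation}\label{eq:dims}
\dim V\geq g\quad(V\in\Gamma),\qquad \dim W\leq n-g\quad(W\in\A).
\end{equation}
If non-empty families $\mathcal V,\mathcal W$ satisfy $\partial\geq g\geq1$ on $\mathcal V\times\mathcal W$, then the up-set generated by $\mathcal V$ and the down-set generated by $\mathcal W$ form a structure of gap at least $g$. We call it the structure \emph{generated by} $(\mathcal V,\mathcal W)$.

A \emph{$q$-polymatroid} on $E$ is an increasing submodular function $\rho\colon\L(E)\to\mathbb{Q}$ with $0\leq\rho(X)\leq\dim X$. If $E=P_0\oplus P$ and $\rho(P_0)>0$, its \emph{generalized port}, or simply its port, is given by
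\[
\Gamma=\{V\leq P:\rho(P_0\mid V)=0\},\qquad \A=\{W\leq P:\rho(P_0\mid W)=\rho(P_0)\}.
\]
The \emph{information ratio} of the port is the maximum of $\rho(p)/\rho(P_0)$ over the points $p\leq P$.

\begin{definition}
We write $\kappa(\S)$ for the infimum of the information ratios of the ports equal to $\S$. For $1\leq g\leq n$, we write $K_q(n,g)$ for the maximum of $\kappa(\S)$ over structures on $\L(\F_q^n)$ with $g(\S)\geq g$.
\end{definition}

\subsection{Leakage Functions}

\begin{definition}
A function $F$ on $\L(E)$ is \emph{$\kappa$-submodular} if it is submodular and
\[
0\leq F(Y)-F(X)\leq\kappa\dim(Y/X)\qquad\text{for all }X\leq Y.
\]
A function $\Phi$ has \emph{cost at most $\kappa$} if $\Phi=F-F'$ for two $\kappa$-submodular functions $F,F'$. It \emph{separates} $\S=(\Gamma,\A)$ if $\Phi(V)-\Phi(W)\geq1$ for all $V\in\Gamma$ and $W\in\A$. Let $\uk(\S)$ be the infimum of the $\kappa$ for which a function of cost at most $\kappa$ separates $\S$. Let $\uK_q(n,g)$ be the maximum of $\uk(\S)$ over structures on $\L(\F_q^n)$ with $g(\S)\geq g$.
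\end{definition}

We prove all lower bounds for $\uK_q$. The next lemma transfers them to ports and to encoders. For $V\leq\F_q^n$, let $G_V$ be a matrix with row space $V$.

\begin{lemma}\label{lem:transfer}
Let $\S=(\Gamma,\A)$ be a structure on $\L(\F_q^n)$.
\begin{enumerate}
\item We have $1/g(\S)\leq\uk(\S)\leq\kappa(\S)$.
\item If a finite random variable $x$ and a random matrix $C\in\F_q^{n\times m}$ have any joint distribution, then
\[
\min_{V\in\Gamma}I(x;G_VC)-\max_{W\in\A}I(x;G_WC)\leq m/\uk(\S).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
A function of cost at most $\kappa$ satisfies $\Phi(V)-\Phi(W)\leq\kappa\dim(V/W)$ for $W\leq V$, which gives the first inequality. Suppose that $\S$ is a port of $\rho$ with information ratio $\sigma$. Then $V\mapsto\rho(V)/\rho(P_0)$ and $V\mapsto\rho(V\mid P_0)/\rho(P_0)$ are $\sigma$-submodular. Their difference is $1-\rho(P_0\mid V)/\rho(P_0)$, which separates $\S$. This proves 1).

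The functions $V\mapsto H(G_VC)$ and $V\mapsto H(G_VC\mid x)$ are $m$-submodular, so $V\mapsto I(x;G_VC)$ has cost at most $m$. If the left side of 2) is positive, dividing this function by it gives a function that separates $\S$.
\end{proof}

\section{Ports of Small Information Ratio}\label{sec:upper}

A \emph{diamond of level $k$} is a pair of $k$-dimensional subspaces $Y_1,Y_2$ whose intersection has dimension $k-1$. On such a pair, put
\[
\Delta F=F(Y_1)+F(Y_2)-F(Y_1\cap Y_2)-F(Y_1+Y_2).
\]
A function with $\Delta F\geq0$ on all diamonds is submodular. Indeed, given $X$ and $Y$, take maximal chains $(X_i)$ and $(Y_j)$ from $X\cap Y$ to $X$ and to $Y$, and sum over the diamonds of the grid $(X_i+Y_j)$.

\begin{lemma}\label{lem:concave}
Let $\Phi\colon\L(P)\to\mathbb{Q}$ be increasing with $\Phi(0)=0$. For $0<k<n$, let $\delta_k$ be the maximum of $|\Delta\Phi|$ over diamonds of level $k$. Let $\delta_0$ be the maximum of $\Phi$ on points, and let $\delta_n$ be the maximum of $\Phi(P)-\Phi(Y)$ over hyperplanes $Y$. Then $\Phi=F-F'$ for rational $\kappa$-submodular functions with $F(0)=F'(0)=0$, where $\kappa=\frac12\sum_{k=0}^n\delta_k$.
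\end{lemma}
\begin{proof}
Define $h(0)=0$ and $h(k)-h(k-1)=\frac12\sum_{j=k}^n\delta_j$. Put
\[
F(X)=h(\dim X)+\Phi(X)/2,\qquad F'(X)=h(\dim X)-\Phi(X)/2.
\]
Since $2h(k)-h(k-1)-h(k+1)=\delta_k/2$, both functions are submodular. Let $p$ be a point outside $X$, and let $Y$ be a hyperplane containing $X$ but not $p$. Submodularity gives
\[
0\leq F(P)-F(Y)\leq F(X+p)-F(X)\leq F(p)\leq\kappa,
\]
and the same inequalities hold for $F'$.
\end{proof}

\begin{lemma}\label{lem:port}
Let $\S=(\Gamma,\A)$ be a structure on $\L(P)$, and let $F,F'$ be rational $\kappa$-submodular functions that vanish at $0$. Suppose that $\Phi=F-F'$ is increasing, equals $1$ on $\Gamma$, and equals $0$ on $\A$. Then $\kappa(\S)\leq\kappa$.
\end{lemma}
\begin{proof}
Let $E=P_0\oplus P$ with $\dim P_0=1$, and let $\pi$ be the projection onto $P$ along $P_0$. For $X\leq E$, define
\[
r(X)=\begin{cases}F(X)&\text{if }X\leq P,\\ 1+F'(\pi X)&\text{otherwise.}\end{cases}
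\]
As $\Phi\leq\Phi(P)=1$, we have $r(X)\leq1+F'(\pi X)$ for every $X$. It follows that $r$ is increasing. Together with $\pi(X\cap Y)\leq\pi X\cap\pi Y$, this also gives the submodular inequality when neither $X$ nor $Y$ lies in $P$. The inequality is clear when both lie in $P$. If $X\leq P$ and $Y\not\leq P$, then $X\cap Y\leq X\cap\pi Y$, and since $\Phi$ is increasing,
\[
F(X)-F(X\cap Y)\geq F'(X)-F'(X\cap Y)\geq F'(X+\pi Y)-F'(\pi Y).
\]
So $r$ is submodular, and a small positive rational multiple of $r$ is a $q$-polymatroid. We have $r(P_0)=1$ and $r(P_0\mid V)=1-\Phi(V)$ for $V\leq P$. The port is therefore $(\Phi^{-1}(1),\Phi^{-1}(0))$, and its information ratio is at most $\kappa$.

To obtain exactly $\S$, let $\Phi_\S$ be $1$ on $\Gamma$, $0$ on $\A$, and $1/2$ elsewhere. This function is increasing, so Lemma \ref{lem:concave} decomposes it with some finite constant $\kappa_1$. For rational $0<\eta<1$, apply the construction to $(1-\eta)\Phi+\eta\Phi_\S$. The resulting port is $\S$ and has ratio at most $(1-\eta)\kappa+\eta\kappa_1$. Now let $\eta\to0$.
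\end{proof}

\begin{theorem}\label{thm:upper}
Let $1\leq g\leq n$.
\begin{enumerate}
\item We have $K_q(n,g)\leq(n+1)/(2g)$.
\item If $g\leq n/2$, then $K_q(n,g)\leq(n-2g+4\sqrt g+5)/(2g)$.
\item If $g>n/2$, then $K_q(n,g)\leq1/(2g-n)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\S=(\Gamma,\A)$ have gap at least $g$, and put
\[
\Phi_0(V)=\min\Big\{1,\ \frac1g\min_{W\in\A}\partial(V,W)\Big\}.
\]
This function is $1$ on $\Gamma$ and $0$ on $\A$. Adding one dimension to $V$ raises it by an amount in $[0,1/g]$. Hence $\delta_k\leq1/g$ for all $k$, and Lemmas \ref{lem:concave} and \ref{lem:port} give 1).

For $g\leq7$, statement 2) follows from 1). Let $g\geq8$ and $w=\lceil2\sqrt g\rceil$, so that $w\leq g-1$. We flatten $\Phi_0$ in low and high dimensions. Let $\alpha(k)$ and $\beta(k)$ be the numbers $(k-g+w)/w$ and $(k-n+g)/w$, each truncated to $[0,1]$. Then $\gamma=\alpha-\beta$ is non-negative, so
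\[
\psi(k,y)=\alpha(k)y+\beta(k)(1-y)
\]
is increasing in $k$ and in $y\in[0,1]$. Put $\Phi(V)=\psi(\dim V,\Phi_0(V))$. This function is increasing, and by \eqref{eq:dims} it is $1$ on $\Gamma$ and $0$ on $\A$. Since $w\leq g-1$, it has $\delta_0=\delta_n=0$.

Consider a diamond of level $k$. Let $y$ and $y+z$ be the values of $\Phi_0$ on its intersection and its sum, so that $0\leq z\leq2/g$. Then
\[
\Delta\Phi=\big(2\psi(k,y)-\psi(k-1,y)-\psi(k+1,y)\big)+\gamma(k)\,\Delta\Phi_0+\big(\gamma(k)-\gamma(k+1)\big)z.
\]
Each of $\alpha$ and $\beta$ has two non-zero second differences, of absolute value $1/w$. Moreover, $\sum_k\gamma(k)=n-2g+w$ and $\sum_k|\gamma(k)-\gamma(k+1)|=2$. Therefore
\[
\sum_{k=0}^n\delta_k\leq\frac4w+\frac{n-2g+w+4}{g}\leq\frac{n-2g+4\sqrt g+5}{g},
\]
and the same two lemmas give 2).

For 3), apply Lemma \ref{lem:port} to $F(V)=\min\{\dim V,g\}/(2g-n)$ and $F'(V)=\min\{\dim V,n-g\}/(2g-n)$, using \eqref{eq:dims}.
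\end{proof}

\section{$q$-Access Structures of Large Information Ratio}\label{sec:lower}

\subsection{Symplectic Structures}

The first construction is explicit, works over every field, and covers gaps up to $n/4$.

\begin{theorem}\label{thm:symplectic}
Let $\nu=\lfloor n/2\rfloor$ and $1\leq g\leq\nu/2$. Then $\uK_q(n,g)\geq(\nu-2g+1)/(2g)$.
\end{theorem}
\begin{proof}
Fix a subspace $P'\leq P$ of dimension $2\nu$ with a non-degenerate alternating form $\omega$. A subspace of $P'$ has \emph{type} $(k,r)$ if it has dimension $k$ and the restriction of $\omega$ to it has rank $2r$. This type occurs exactly when $2r\leq k\leq\nu+r$. By Witt's theorem \cite{Taylor}, the symplectic group is transitive on the subspaces of each type.

Let $\mathcal V$ consist of the subspaces with $r\geq g$, and let $\mathcal W$ consist of those with $r=0$. A totally isotropic subspace of a space of type $(k,r)$ has codimension at least $r$ in it. Hence $\partial\geq g$ on $\mathcal V\times\mathcal W$.

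Suppose that $\Phi=F-F'$ separates the structure generated by $(\mathcal V,\mathcal W)$, where $F$ and $F'$ are $\kappa$-submodular. Restrict both functions to $\L(P')$ and average them over the symplectic group. They remain $\kappa$-submodular and now depend only on the type, and
\begin{equation}\label{eq:sympsep}
\Phi(k,g)-\Phi(k,0)\geq1\qquad(2g\leq k\leq\nu).
\end{equation}

Let $0\leq r<g$ and $2g\leq k\leq\nu$. A subspace of type $(k+1,r+1)$ exists and has non-zero radical. Write it as an orthogonal direct sum $Z\oplus\langle u,v\rangle\oplus\langle z\rangle$, where $\omega(u,v)=1$, the vector $z$ lies in the radical, and $Z$ has type $(k-2,r)$. It is the sum of each of the two diamonds
\[
\big(Z+\langle u,z\rangle,\ Z+\langle v,z\rangle\big),\qquad\big(Z+\langle u,v\rangle,\ Z+\langle u,v+z\rangle\big).
\]
The members of the first have type $(k,r)$, and those of the second have type $(k,r+1)$. Both intersections have type $(k-1,r)$. Thus
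\[
2\min\{F(k,r),F(k,r+1)\}\geq F(k-1,r)+F(k+1,r+1).
\]
With $e_k=F(k,r+1)-F(k-1,r)$, this reads
\[
|F(k,r+1)-F(k,r)|\leq e_k-e_{k+1}.
\]
The displayed diamonds show that $e_k$ and $e_{k+1}$ are increments of $F$ across one dimension, so both lie in $[0,\kappa]$. It follows that $\sum_{k=2g}^{\nu}|F(k,r+1)-F(k,r)|\leq\kappa$, and likewise for $F'$. Summing over $0\leq r<g$ and using \eqref{eq:sympsep} gives $\nu-2g+1\leq2g\kappa$.
\end{proof}

\begin{example}
For $g=1$ and even $n\geq4$, this structure is perfect, and a code comes within a constant factor of the bound. Let $J$ be the matrix of $\omega$, and write $J=M-M^\top$. Encode a uniform $x\in\F_q$ as $C=xM+R$, where $R$ is a uniformly random symmetric matrix. From $G_VC$ one computes $G_V(C-C^\top)G_V^\top=xG_VJG_V^\top$, which gives $x$ unless $V$ is totally isotropic. If $V$ is totally isotropic, then $G_VMG_V^\top$ is symmetric, so $G_VM=G_VR_0$ for some symmetric $R_0$, and $G_VC$ is independent of $x$. The best ratio of packet length to message length for this structure therefore lies between $(n-2)/4$ and $n$.
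\end{example}

\subsection{Ladders}

Our second construction places Csirmaz's chain argument on a projective line. Let $E_0=\Lambda\oplus B$, where $\dim\Lambda=2$ and $\dim B=R-1$ for an integer $R\geq1$. Fix a complete flag $0=B_0<\dots<B_{R-1}=B$. Enumerate the points of $\Lambda$ as $a_t$, with $t$ taken modulo $q+1$. The \emph{ladder of length $R$} consists of the subspaces
\[
T_t=B_t+a_t,\qquad U_t=B_t+a_{t+1}\qquad(0\leq t<R).
\]
Both have dimension $t+1$.

\begin{lemma}\label{lem:ladder}
Let $F$ be $\kappa$-submodular on $\L(E_0)$, and let $0\leq i\leq j<R$. Then
\begin{align}
\sum_{t=i}^j\big(F(T_t)-F(U_t)\big)&\leq F(a_i\mid B_i)-F(a_{j+1}\mid B_j),\label{eq:lad1}\\
\sum_{t=i}^j\big(F(U_t)-F(T_t)\big)&\leq F(\Lambda\mid T_i).\label{eq:lad2}
\end{align}
Consequently, $\sum_{t=i}^j(\Phi(T_t)-\Phi(U_t))\leq2\kappa$ whenever $\Phi$ has cost at most $\kappa$.
\end{lemma}
\begin{proof}
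We have $F(T_t)-F(U_t)=F(a_t\mid B_t)-F(a_{t+1}\mid B_t)$. Since $F(a_{t+1}\mid B_{t+1})\leq F(a_{t+1}\mid B_t)$ for $t<j$, summing gives \eqref{eq:lad1}. Similarly, $F(U_t)-F(T_t)=F(\Lambda\mid T_t)-F(\Lambda\mid U_t)$. For $t<j$, the inclusion $U_t\leq T_{t+1}$ gives $F(\Lambda\mid T_{t+1})\leq F(\Lambda\mid U_t)$, and \eqref{eq:lad2} follows. Both right sides are at most $\kappa$.
\end{proof}

\begin{theorem}\label{thm:exact}
If $q>n$, then $\uK_q(n,1)=K_q(n,1)=(n+1)/2$, and a perfect structure attains this value.
\end{theorem}
\begin{proof}
By Theorem \ref{thm:upper}, only the lower bound is needed. For $n=1$ it follows from Lemma \ref{lem:transfer}. For $n\geq2$, take $P=E_0$ with $R=n-1$. The points $a_{-1},a_0,\dots,a_n$ are distinct because $n+2\leq q+1$. Let $\Gamma$ be the up-set generated by $a_{-1},T_0,\dots,T_{n-2}$, and let $\A$ be its complement. For a point $a\leq\Lambda$, the space $B_t+a$ lies in $\Gamma$ exactly when $a\in\{a_{-1},\dots,a_t\}$. Thus $\A$ contains $B+a_n$ and every $U_t$.

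Let $\Phi=F-F'$ separate this structure, with $F,F'$ both $\kappa$-submodular. Lemma \ref{lem:ladder} gives
\[
n-1\leq\kappa-F(a_{n-1}\mid B)+F'(\Lambda\mid a_0).
\]
The last two terms are controlled by
\begin{align*}
F(a_{n-1}\mid B)&\geq F(P)-F(B+a_n)\geq\Phi(P)-\Phi(B+a_n)\geq1,\\
F'(\Lambda\mid a_0)&\leq F'(a_{-1}\mid0)=F(a_{-1}\mid0)-\big(\Phi(a_{-1})-\Phi(0)\big)\leq\kappa-1.
\end{align*}
Hence $n-1\leq2\kappa-2$.
\end{proof}

\subsection{Compressing a Sum of Ladders}

A direct sum of many ladders has a large gap, but its ambient dimension is far too large. We reduce that dimension by a random intersection followed by a random projection. The dimension needed afterwards is about twice the gap plus the spread of the dimensions of the subspaces involved. This is the source of the quantity $n-2g$.

\begin{lemma}\label{lem:pullback}
Let $Q\leq E$, let $\pi\colon E\to P$ be linear, and put $\widetilde X=\pi(X\cap Q)$. If $\Phi$ has cost at most $\kappa$ on $\L(P)$, then $X\mapsto\Phi(\widetilde X)$ has cost at most $\kappa$ on $\L(E)$.
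\end{lemma}
\begin{proof}
Let $F$ be $\kappa$-submodular on $\L(P)$. Then so is $X\mapsto F(\pi X)$ on $\L(E)$, since $\pi$ preserves sums and $\pi(X\cap Y)\leq\pi X\cap\pi Y$. Hence $\theta(X)=\kappa\dim X-F(\pi X)$ is supermodular, and its increments across one dimension lie in $[0,\kappa]$. The function $X\mapsto\theta(X\cap Q)$ has the same two properties, because $(X\cap Q)+(Y\cap Q)\leq(X+Y)\cap Q$. Therefore
\[
\kappa\dim X-\theta(X\cap Q)=F(\widetilde X)+\kappa\dim\big(X/(X\cap Q)\big)
\]
is $\kappa$-submodular. Apply this to both terms of $\Phi=F-F'$. The added terms cancel in the difference.
\end{proof}

\begin{lemma}\label{lem:compress}
Let $g\geq1$ and $s\geq0$ be integers with $L=n-2g-4s+1\geq1$. Let $\mathcal V,\mathcal W\subseteq\L(E)$ have at most $M$ members each, all with dimensions in $[c,c+L-1]$ for some integer $c$. Suppose that $\partial\geq g+2s$ on $\mathcal V\times\mathcal W$ and that $q^{(s+1)^2}>8M^2$. Then there are $Q\leq E$ and a linear map $\pi\colon E\to P$ such that $\partial(\widetilde V,\widetilde W)\geq g$ for all $V\in\mathcal V$ and $W\in\mathcal W$.
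\end{lemma}
\begin{proof}
We use a standard estimate: a uniformly random $a\times b$ matrix has rank less than $\min\{a,b\}-s$ with probability at most $4q^{-(s+1)^2}$. Indeed, if $a\leq b$, then the left kernel must contain one of at most $4q^{(s+1)(a-s-1)}$ subspaces of dimension $s+1$, and it contains a given one with probability $q^{-(s+1)b}$.

Put $h=\max\{c-g-2s,0\}$. For each pair $(V,W)$, choose $Y$ with $V\cap W\leq Y\leq V$ and $\dim(V/Y)=g+2s$. Each such $Y$ and each $W\in\mathcal W$ has dimension at least $h$, and there are at most $2M^2$ of these spaces. By the union bound, some linear map $E\to\F_q^h$ has rank at least $h-s$ on all of them. Let $Q$ be its kernel. Then
\[
\partial(V\cap Q,W\cap Q)\geq\dim(V\cap Q)-\dim(Y\cap Q)\geq(\dim V-h)-(\dim Y-h+s)=g+s
\]
and
\[
\dim(W\cap Q)\leq c+L-1-h+s\leq n-g-s.
\]
For each pair, we may therefore choose $Y'$ between $W\cap Q$ and $(V\cap Q)+(W\cap Q)$ with
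\[
\dim Y'=\dim(W\cap Q)+g+s\leq n.
\]
A second union bound gives a map $\pi\colon E\to P$ whose rank on each $Y'$ is at least $\dim Y'-s$. Then
\[
\dim(\widetilde V+\widetilde W)\geq\dim\pi(Y')\geq\dim(W\cap Q)+g\geq\dim\widetilde W+g.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:product}
Let $g\geq1$ and $s\geq0$ be integers with $2g+4s\leq n$, and put $N=g+2s+\lfloor n/q\rfloor$. If $(s+1)^2\geq4N(1+\log_qn)$, then
\[
\uK_q(n,g)\geq\frac{n-2g-4s+1}{2N+2}.
\]
\end{theorem}
\begin{proof}
Put $g_1=g+2s$, $L=n-2g_1+1$ and $R=n^2$. Note that $N\leq n$ and $1\leq L\leq n$. Let $E$ be the direct sum of $N$ copies of the space $E_0$ of a ladder of length $R$. For $\mathbf t\in\{0,\dots,R-1\}^N$, put
\[
V_{\mathbf t}=T_{t_1}\oplus\dots\oplus T_{t_N},\qquad W_{\mathbf t}=U_{t_1}\oplus\dots\oplus U_{t_N}.
\]
Both have dimension $N+|\mathbf t|$, where $|\mathbf t|=\sum_jt_j$.

\emph{Choice of dimensions.} For $c\in\mathbb{Z}$, let $\Omega_c$ be the set of $\mathbf t$ with $c\leq N+|\mathbf t|\leq c+L-1$. A \emph{line in direction $j$} is a set of $R$ index vectors obtained by fixing all coordinates except $t_j$. Let $\ell_c$ be the number of lines, over all $N$ directions, that meet $\Omega_c$. Each $\mathbf t$ lies in $L$ of the sets $\Omega_c$, and each line meets $R+L-1$ of them. Hence
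\[
\sum_c|\Omega_c|=LR^N,\qquad\sum_c\ell_c=NR^{N-1}(R+L-1).
\]
We can thus fix $c$ such that $\Omega=\Omega_c$ is non-empty and
\begin{equation}\label{eq:window}
\frac{|\Omega|}{\ell_c}\geq\frac{LR}{N(R+L-1)}\geq\frac{L}{N+1}.
\end{equation}

\emph{The gap.} Consider one ladder, and put $d=t'+1-t$. Then $\partial(T_t,U_{t'})$ equals $\max\{1-d,0\}$ if $q+1$ divides $d$, and is one larger otherwise. Checking the cases $d\leq0$, $1\leq d\leq q$ and $d>q$ gives
\[
\partial(T_t,U_{t'})\geq1-\frac{d}{q+1}.
\]
The function $\partial$ is additive over the summands. Since $qN\geq qg_1+n-q+1$, all $\mathbf t,\mathbf t'\in\Omega$ satisfy
\[
\partial(V_{\mathbf t},W_{\mathbf t'})\geq N-\frac{N+L-1}{q+1}\geq g_1+\frac{g_1-q+1}{q+1}>g_1-1.
\]
So $\partial(V_{\mathbf t},W_{\mathbf t'})\geq g_1$. Also, $|\Omega|\leq n^{2N}$ and $q^{(s+1)^2}\geq q^{4N}n^{4N}>8|\Omega|^2$. By Lemma \ref{lem:compress}, there are $Q$ and $\pi$ such that the families $(\widetilde V_{\mathbf t})_{\mathbf t\in\Omega}$ and $(\widetilde W_{\mathbf t})_{\mathbf t\in\Omega}$ generate a structure $\S$ on $\L(P)$ of gap at least $g$.

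\emph{The cost.} Let $\Phi$ separate $\S$ and have cost at most $\kappa$. By Lemma \ref{lem:pullback}, the function $\Psi(X)=\Phi(\widetilde X)$ has cost at most $\kappa$ on $\L(E)$. Let $X^j_{\mathbf t}$ be the direct sum that uses $T_{t_i}$ for $i\leq j$ and $U_{t_i}$ for $i>j$. Then
\[
|\Omega|\leq\sum_{\mathbf t\in\Omega}\big(\Psi(V_{\mathbf t})-\Psi(W_{\mathbf t})\big)=\sum_{j=1}^N\sum_{\mathbf t\in\Omega}\big(\Psi(X^j_{\mathbf t})-\Psi(X^{j-1}_{\mathbf t})\big).
\]
Split the inner sum according to the lines in direction $j$. Such a line meets $\Omega$ in an interval of values of $t_j$, and along it the summands other than the $j$th form a fixed space $Z$. The function $X\mapsto\Psi(Z\oplus X)$ has cost at most $\kappa$ on the $j$th copy of $E_0$. By Lemma \ref{lem:ladder}, the line contributes at most $2\kappa$. Hence $|\Omega|\leq2\kappa\ell_c$, and \eqref{eq:window} completes the proof.
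\end{proof}

The last lemma of this section carries a lower bound across the transition.

\begin{lemma}\label{lem:pad}
For $1\leq g\leq n$ and every integer $u\geq0$,
\[
\frac1{\uK_q(n+u,g+u)}\leq\frac1{\uK_q(n,g)}+u.
\]
\end{lemma}
\begin{proof}
Let $\S=(\Gamma,\A)$ attain $\uK_q(n,g)$, and let $\dim Z=u$. On $\L(P\oplus Z)$, the families $\{V+Z:V\in\Gamma\}$ and $\A$ generate a structure of gap at least $g+u$. Suppose that $\Phi$ separates it and has cost at most $\kappa$. Then $\Phi(V)-\Phi(W)\geq1-\kappa u$ on $\Gamma\times\A$. If $\kappa u<1$, rescaling the restriction of $\Phi$ to $\L(P)$ gives $\kappa/(1-\kappa u)\geq\uk(\S)$, that is, $1/\kappa\leq1/\uk(\S)+u$. If $\kappa u\geq1$, the last inequality is immediate.
\end{proof}

\section{The Transition at Half the Dimension}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $q$ be a prime power and $1\leq g\leq n$. Put $\tau=\sqrt{n(1+\log_qn)}$.
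\begin{enumerate}
\item If $n-2g\geq16\tau$, then
\[
\frac{n-2g}{36g}\leq\uK_q(n,g)\leq K_q(n,g)\leq\frac{n-2g}{g}.
\]
\item If $n-2g<16\tau$, then
\[
\frac1{2g-n+18\tau}\leq\uK_q(n,g)\leq K_q(n,g)\leq\frac{13\tau}{g}.
\]
If moreover $g>n/2$, then $K_q(n,g)\leq1/(2g-n)$.
\item Along any sequence of triples $(q,n,g)$ for which $g$, $gq/n$ and $(n-2g)/\tau$ tend to infinity,
\[
K_q(n,g)=(1+o(1))\,\frac{n-2g}{2g}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Put $D=n-2g$ and $\lambda=1+\log_qn$, so that $\tau^2=n\lambda$ and $1\leq\lambda\leq n$. We use the inequality $4\sqrt g+5\leq9\tau$ throughout.

1) The upper bound follows from Theorem \ref{thm:upper}. Apply Theorem \ref{thm:product} with $s=\lfloor2\tau\rfloor$. Its hypotheses hold because $4s\leq D/2$ and $(s+1)^2\geq4n\lambda\geq4N\lambda$. We obtain
\begin{equation}\label{eq:basic}
\uK_q(n,g)\geq\frac{D}{4(n+1)}.
\end{equation}
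If $n\leq8g$, this is at least $D/(36g)$. If $n>8g$, then Theorem \ref{thm:symplectic} gives $\uK_q(n,g)\geq n/(8g)$.

2) Put $u=\lceil16\tau\rceil-D\geq1$. Suppose first that $g\leq u$. A $g$-dimensional space and the zero space generate a structure of gap $g$, so $1/\uK_q(n,g)\leq g\leq u$ by Lemma \ref{lem:transfer}. Suppose next that $g>u$. Then $(n-u)-2(g-u)=\lceil16\tau\rceil$, and $\tau$ is increasing in $n$, so \eqref{eq:basic} applies to $(n-u,g-u)$. It gives $\uK_q(n-u,g-u)\geq4\tau/n\geq4/\tau$, and Lemma \ref{lem:pad} applies. In both cases,
\[
1/\uK_q(n,g)\leq u+\tau/4\leq18\tau-D.
\]
For the upper bound, if $g\leq n/2$, then Theorem \ref{thm:upper} gives $K_q(n,g)\leq25\tau/(2g)$. If $g>n/2$ and $n\geq2$, put $g_0=\lfloor n/2\rfloor\geq n/3$. The same theorem gives
\[
K_q(n,g)\leq K_q(n,g_0)\leq5/\sqrt{g_0}\leq9/\sqrt n\leq9\tau/g.
\]
The case $n=1$ and the final assertion follow from part 3) of Theorem \ref{thm:upper}.

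3) The upper bound follows from Theorem \ref{thm:upper}, since $\tau=o(D)$. For the lower bound, put $G=g+n/q=(1+o(1))g$ and $s=\lceil2\sqrt{G\lambda}+8\lambda\rceil$. Then
\[
s^2\geq4G\lambda+8s\lambda\geq4N\lambda,
\]
and $s=O(\tau)=o(D)$. So Theorem \ref{thm:product} eventually applies. If $g\geq\sqrt n$, then $\lambda\leq1+2\log_2g$. If $g<\sqrt n$, then eventually $q\geq n/g>\sqrt n$, and so $\lambda\leq3$. Thus $\lambda=o(g)$ and $s=o(g)$. It follows that $N=(1+o(1))g$, and the bound of Theorem \ref{thm:product} is $(1+o(1))D/(2g)$.
\end{proof}

Since $\tau=O(\sqrt{n\log n})$ uniformly in $q$, we have $g=(1/2+o(1))n$ in the window $|n-2g|<16\tau$. There, part 2) places $K_q(n,g)$ within a factor $O(\sqrt{1+\log_qn})$ of $n^{-1/2}$. For $q\geq n$, the theorem therefore gives the order of $K_q(n,g)$ for every $g$.

We finish with the consequences for coding. An \emph{encoder} is any joint distribution of a finite message $x$ and a matrix $C\in\F_q^{n\times m}$. It is \emph{compatible} with $(\Gamma,\A)$ if $G_VC$ determines $x$ for all $V\in\Gamma$, and $G_WC$ is independent of $x$ for all $W\in\A$.

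\begin{corollary}\label{cor:codes}
Let $q$, $n$, $g$ and $\tau$ be as in Theorem \ref{thm:main}.
\begin{enumerate}
\item Let $g>n/2$. For $m\geq n$, every structure on $\L(\F_q^n)$ of gap at least $g$ has a compatible coset coding scheme from nested MRD codes with $H(x)=(2g-n)m$. For some such structure, every compatible encoder, of any packet length $m$, has $H(x)\leq(2g-n+18\tau)m$.
\item Let $n-2g\geq16\tau$. For some structure on $\L(\F_q^n)$ of gap at least $g$, every compatible encoder has $H(x)\leq36gm/(n-2g)$.
\end{enumerate}
\end{corollary}
\begin{proof}
The upper bounds on $H(x)$ follow from Lemma \ref{lem:transfer} and Theorem \ref{thm:main}. For the scheme, take nested Gabidulin codes $\C_2<\C_1\leq\F_{q^m}^n$ of dimensions $n-g$ and $g$ over $\F_{q^m}$, viewed as matrix codes. Let $C$ be uniform on $\C_1$, and let $x$ be its coset modulo $\C_2$. For $m\geq n$, a uniform word $C'$ of an MRD code of dimension $k$ over $\F_{q^m}$ satisfies $H(G_VC')=m\min\{\dim V,k\}$ \cite{GJLR,BDFH}. Hence
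\[
I(x;G_VC)=m\big(\min\{\dim V,g\}-\min\{\dim V,n-g\}\big),
\]
and compatibility follows from \eqref{eq:dims}.
\end{proof}

For instance, fix $0<\varepsilon<1/2$, let $g=\lceil(1/2-\varepsilon)n\rceil$, and let $n$ be large. In the structure of part 2), every receiver sees at least $g$ dimensions that any given wiretapper misses, yet the message is limited to $O(1/\varepsilon)$ packets.

\section{Conclusions and Future Work}\label{sec:conclusions}

We determined the largest information ratio that the $q$-polymatroid axioms can force for a given dimension and minimum gap, up to constant factors outside a narrow window around $g=n/2$. Well below the window, the bound $1/g$ of \cite{BDFH} can be too small by a factor proportional to $n$. Well above it, the worst-case ratio is asymptotically $1/(2g-n)$, and nested MRD codes attain it.

Two gaps remain in our estimates. For fixed $q$, the bounds inside the window differ by a factor of up to $O(\log n)$. This loss comes from the union bound in Lemma \ref{lem:compress}, and an algebraic choice of $Q$ and $\pi$ might remove it while also making the structures of Theorem \ref{thm:product} explicit. Also for fixed $q$, we do not know the leading constant below the transition. For example, our results give $(n-3)/4\leq K_2(n,1)\leq(n+1)/2$, and it would be interesting to decide whether the binary subspace lattice reaches the constant $1/2$ attained over large fields.

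\end{document}
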